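\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{THE MASTER EQUATION AND NASH EQUILIBRIA\\ BETWEEN COALITIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Frehse and Yam \cite{BFY} showed formally that a smooth solution of the Master equation of Mean Field Games almost solves the Nash system for $N$ players. Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} proved that the exact solution lies at distance $O(1/N)$. In both works each player acts alone. Here the players form coalitions of sizes $k_1,k_2,\dots$, which play a closed-loop Nash equilibrium against each other. We assume smooth data with bounded derivatives, uniformly elliptic individual noise, additive common noise, and a classical solution of the Master equation with bounded derivatives. If $\sum_ck_c^3=O(N^2\log N)$, we prove that the Nash system is solvable for large $N$, and that the Master equation gives the cost of every player with a uniform error of order $\sum_c(k_c/N)^2$. This order is optimal. For coalitions of equal size $k$, the condition reads $k=O(\sqrt{N\log N})$, and it cannot be relaxed. Whenever $\sqrt{N\log N}\ll k\ll N$ and $5k$ divides $N$, we construct data satisfying the same assumptions, in dimension four and with a time-dependent running cost, for which neither the costs nor the feedbacks converge uniformly.

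\medskip\noindent\textbf{R\'esum\'e.}
Nous \'etudions les \'equilibres de Nash en boucle ferm\'ee entre coalitions. Les donn\'ees sont r\'eguli\`eres, le bruit individuel est uniform\'ement elliptique, et l'on suppose que l'\'equation ma\^itresse admet une solution classique \`a d\'eriv\'ees born\'ees. Si $\sum_ck_c^3=O(N^2\log N)$, cette solution donne, pour $N$ grand, le co\^ut de chaque joueur avec une erreur d'ordre $\sum_c(k_c/N)^2$. Un exemple avec des coalitions de m\^eme taille montre que cette condition de croissance ne peut pas \^etre affaiblie en g\'en\'eral.
\end{abstract}

\section{INTRODUCTION}

The state $x$ of a player lies in $\R^n$, and the control $v$ lies in a closed subset of a Euclidean space. The population is described by a probability measure $m$ on $\R^n$ with finite second moment. The data are a running cost $f(x,m,v)$, a drift $g(x,m,v)$, a final cost $h(x,m)$, an $n\times n$ matrix $\sigma(x)$, the intensity $\beta\ge0$ of a common noise, and a horizon $T$. Both $f$ and $g$ may also depend on time, which we do not display. We set $a=\sigma\sigma^*$ and
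\[
H(x,m,q)=\inf_v\big(f(x,m,v)+q\cdot g(x,m,v)\big).
\]
We suppose that the infimum is attained at a measurable $\hat v(x,m,q)$, and we call $G$ and $\hat f$ the values of $g$ and $f$ at $\hat v$. When $H$ is differentiable in $q$,
\[
G=D_qH,\qquad \hat f=H-q\cdot G .
\]

For a function of $m$ we write $D_mF(m)(\xi)=D_\xi\frac{\partial F}{\partial m}(m)(\xi)$. A derivative of order $r$ is the result of $r$ successive operations, each of which is either $D_m$ or a derivative in a Euclidean variable other than time, including the variables $\xi$ already created. The Master equation of Mean Field Games, introduced by P.-L. Lions and derived in \cite[Section 4.3]{BFY}, is
\begin{equation}\label{master}
\left\{
\begin{aligned}
&-\partial_tU-\mathcal LU-\int D_mU(x,m,t)(\xi)\cdot G\big(\xi,m,D_xU(\xi,m,t)\big)\,m(d\xi)=H(x,m,D_xU),\\
&U(x,m,T)=h(x,m),
\end{aligned}\right.
\end{equation}
where
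\begin{align*}
\mathcal LU={}&\frac12\tr\big((a(x)+\beta^2I)D_x^2U\big)+\frac12\int\tr\big((a(\xi)+\beta^2I)D_\xi D_mU(\xi)\big)\,m(d\xi)\\
&+\beta^2\int\tr D_xD_mU(\xi)\,m(d\xi)+\frac{\beta^2}2\iint\tr D_m^2U(\xi,\xi')\,m(d\xi)\,m(d\xi').
\end{align*}
Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\sigma$ and all its derivatives are bounded, and $a$ is uniformly positive definite.
\item[(A2)] $H$ and $h$ are continuous. Their derivatives of every order $r\ge1$ exist, are jointly continuous, and are bounded as long as $q$ stays in a bounded set.
\item[(A3)] Equation \eqref{master} has a solution $U$ such that $U$ and $D_xU$ are $C^1$ in time and have jointly continuous, bounded derivatives of orders one and two.
\end{itemize}
We make no monotonicity assumption beyond what may be needed to check (A3). For instance, (A3) is proved for every $T$ in \cite[Section 2.4]{CDLL} for smooth periodic data, with $\sigma$ a multiple of the identity, a separated Hamiltonian which is Lipschitz and strictly concave in $q$, and costs which are monotone in the sense of Lasry and Lions.

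In \cite[Section 6.3]{BFY}, equation \eqref{master} is interpreted as an approximation of a game between $N$ selfish players. If all the players cooperate, the same paper obtains a different equation, that of mean field type control. We ask how much cooperation is compatible with \eqref{master}. One might expect it to suffice that each coalition is a vanishing fraction of the population. In closed loop this is false. Under (A1)--(A3), equal coalitions of size $O(\sqrt{N\log N})$ are always admissible, while for larger ones uniform convergence can fail. Section 2 gives the statements. Sections 3 to 5 prove the convergence, and Section 6 contains the example.

\section{NASH EQUILIBRIUM WITH COALITIONS}

\subsection{THE FINITE GAME}

For $\bx=(x^1,\dots,x^N)\in\R^{nN}$ let $m_\bx=\frac1N\sum_j\delta_{x^j}$. Given feedbacks $v^i(\bx,t)$ and independent Wiener processes $w^0,\dots,w^N$, the states follow
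\[
dx^i=g(x^i,m_\bx,v^i)\,dt+\sigma(x^i)\,dw^i+\beta\,dw^0 .
\]
When the system starts from $\bx$ at time $t$, the individual cost of player $i$ is
\[
J_i(\bx,t)=\mathbb E\Big[\int_t^Tf(x^i,m_\bx,v^i)\,dt'+h\big(x^i(T),m_{\bx(T)}\big)\Big].
\]
Player $i$ minimizes $\sum_jA_{ij}J_j$, where $A$ is a matrix with $A_{ii}=1$. The usual game is $A=I$. A partition into coalitions corresponds to $A_{ij}=1$ when $i$ and $j$ belong to the same coalition, and $A_{ij}=0$ otherwise. Other matrices describe overlapping groups, partial altruism or rivalry.

We write $D_j=D_{x^j}$, and $D$ for the gradient in $\R^{nN}$. For a function $F(x,m)$ we put $F_i(\bx)=F(x^i,m_\bx)$, and similarly $H_i(q)=H(x^i,m_\bx,q)$. For a family $p=(p_j(\bx,t))_{j\le N}$, the notation $G(p)$ stands for the family $(G_j(p_j))_j$. Define
\begin{equation}\label{P}
L=\frac12\sum_j\tr\big(a(x^j)D_j^2\big)+\frac{\beta^2}2\sum_{j,l}\tr D_jD_l,\qquad
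\cP_p=-\partial_t-L-\sum_jG_j(p_j)\cdot D_j .
\end{equation}
The Nash system is
\begin{equation}\label{nash}
\cP_pV_i=\sum_jA_{ij}\hat f_j(p_j),\qquad p_j=D_jV_j,\qquad V_i(T)=\sum_jA_{ij}h_j .
\end{equation}
By a \emph{solution} we always mean a classical solution with bounded spatial gradient. Since $\hat f_i(p_i)+G_i(p_i)\cdot p_i=H_i(p_i)$, the $i$-th equation is the Bellman equation of player $i$. By the usual verification argument, the feedbacks $\hat v(x^i,m_\bx,p_i)$ form a Nash equilibrium. The individual costs in this equilibrium solve
\begin{equation}\label{cost}
\cP_pJ_i=\hat f_i(p_i),\qquad J_i(T)=h_i,
\end{equation}
and $V_i=\sum_jA_{ij}J_j$. For a partition, all the members of a coalition $c$ share one function $V^c$, and \eqref{nash} becomes
\[
-\partial_tV^c-LV^c-\sum_{j\notin c}G_j(p_j)\cdot D_jV^c=\sum_{i\in c}H_i(D_iV^c).
\]
This is the Bellman equation of the coalition, so no joint deviation of its members lowers their total cost.

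\subsection{INTERPRETATION OF THE MASTER EQUATION}

We measure $A$ by numbers $d_1,\dots,d_N$, with maximum $d$ and mean $\bar d$, such that for all $i,j$
\begin{equation}\label{A}
A_{ii}=1,\qquad |A_{ij}|\le1,\qquad \sum_l|A_{il}|\le d_i,\qquad \sum_l|A_{lj}|\le d,\qquad |A_{ij}|\,d_j\le d_i .
\end{equation}
For a partition, $d_i$ is the size of the coalition of $i$. For any matrix satisfying the first two conditions, one may take all the $d_i$ equal to the largest absolute row or column sum.

\begin{thm}\label{main}
Assume (A1)--(A3). There is a constant $C$, and for all $K,\varepsilon>0$ there is an integer $N_0$, with the following property. Let $N\ge N_0$, and let $A$ satisfy \eqref{A} with
\begin{equation}\label{growth}
d\le N^{1-\varepsilon},\qquad \sum_id_i^2\le KN^2\log N .
\end{equation}
Then \eqref{nash} has a unique solution. For all $i$, $\bx\in\R^{nN}$ and $t\in[0,T]$,
\begin{align}
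|J_i(\bx,t)-U(x^i,m_\bx,t)|&\le C\Big(\frac{\bar d}N+\frac{d_i^2}{N^2}\Big),\label{rateJ}\\
|D_iV_i(\bx,t)-D_xU(x^i,m_\bx,t)|&\le C\,\frac{d_i+\bar d}N.\label{ratep}
\end{align}
\end{thm}

For a partition with sizes $k_c$, we have $\sum_id_i^2=\sum_ck_c^3$ and $\bar d/N=\sum_c(k_c/N)^2\ge d_i^2/N^2$. The second condition in \eqref{growth} then implies the first, with $\varepsilon=1/4$ and $N$ large. This gives the following.

\begin{cor}\label{cor}
Assume (A1)--(A3) and fix $K$. For $N$ large, and for every partition such that $\sum_ck_c^3\le KN^2\log N$, the Nash system has a unique solution, and
\[
\max_i\sup_{\bx,t}|J_i(\bx,t)-U(x^i,m_\bx,t)|\le C\sum_c\Big(\frac{k_c}N\Big)^2 .
\]
\end{cor}

\begin{rem}
The sum on the right is the Herfindahl index of the partition, and this order is attained for every partition. Take $n=1$, $f=v^2/2$, $g=v$ and $h=\int\xi\,m(d\xi)$. Then $U=h$, $p_i=d_i/N$, and
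\[
U_i-J_i=(T-t)\Big(\frac{\bar d}N-\frac{d_i^2}{2N^2}\Big)\ge\frac{T-t}2\sum_c\Big(\frac{k_c}N\Big)^2 .
\]
\end{rem}

For coalitions of equal size $k$, Corollary \ref{cor} gives the rate $k/N$ as long as $k^2\le KN\log N$. The next theorem shows that this range is exact.

\begin{thm}\label{sharp}
Let $(N_\ell,k_\ell)$ be a sequence such that $5k_\ell$ divides $N_\ell$ and
\[
\frac{k_\ell}{N_\ell}\to0,\qquad \frac{k_\ell^2}{N_\ell\log N_\ell}\to\infty .
\]
Let $n=4$, $T=2$, $\sigma=I$ and $\beta\ge0$. There are data independent of $\ell$, with a time-dependent running cost, which satisfy (A1)--(A3) and have the following properties. The mean field feedback $\hat v(x,m,D_xU)$ is identically zero. The Nash system for $N_\ell$ players in coalitions of size $k_\ell$ has a unique solution. For some $c_0>0$, and along a subsequence,
\[
\max_i\sup_\bx|J_i(\bx,0)-U(x^i,m_\bx,0)|\ge c_0,\qquad
\max_i\sup_\bx|\hat v(x^i,m_\bx,p_i(\bx,0))|\ge c_0 .
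\]
\end{thm}

We do not claim that the condition of Corollary \ref{cor} is necessary for partitions of every shape, for instance for one large coalition among single players.

\subsection{REMARKS ON THE APPROACH OF CARDALIAGUET--DELARUE--LASRY--LIONS AND ON RELATED WORK}

For $A=I$, the estimate \eqref{rateJ} is the convergence theorem of \cite{CDLL}, which needs fewer derivatives of the data. Their method was developed in \cite{DLR}, where a classical solution of the Master equation is taken as a hypothesis, as it is here. It leads to the sharp propagation of chaos of \cite{AL}. Convergence without a Master equation is obtained by compactness in \cite{La,LL}. In \cite{CR,CJR} it is obtained from direct estimates on semimonotone Nash systems, and \cite{CJR} also treats sparse interactions and vanishing noise. From these last two papers we take the emphasis on the diagonal gradients $D_iV_i$, and on derivative bounds which record the players involved.

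Games between a fixed number of cooperating populations are modelled in \cite{BHL}. Interpolations between Nash equilibrium and social optimum are studied at the mean field level in \cite{CDDL}, and blocking coalitions in \cite{Coal}. We know of no earlier convergence theorem for the closed-loop Nash system in which both the number and the sizes of the coalitions grow.

The new difficulty is that errors can be amplified at the rate $N^{-2}\sum_id_i^2$, which is $k^2/N$ for equal coalitions. Under \eqref{growth}, the total amplification may be a large power of $N$. The functions $U_i$ are therefore not accurate enough to be compared directly with the solution, as they are in \cite{CDLL}. We first correct them until the residual is smaller than any prescribed power of $1/N$. We then prove a weighted stability estimate with the above growth rate. Trading accuracy against a crude stability bound is a classical device, see \cite{St,Gr}. The idea behind the example is that the mean position of a large coalition carries little noise, so that the others can react to it. The role of noise in making small players negligible is known from game theory \cite{FLP}.

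\section{DERIVATIVES OF FUNCTIONS OF MANY PLAYERS}

\subsection{PRELIMINARIES}\label{prelim}

Constants $C$ and $c>0$ do not depend on $N$ or $A$. Tensors carry the Euclidean norm.

For fixed $N$, all our systems are semilinear, with the same uniformly elliptic principal part $L$ in each equation. We use the standard facts about such systems, which follow from Duhamel's formula. The linear ones are solvable on $[0,T]$. The nonlinear ones have a unique solution on a maximal interval ending at $T$, and its spatial derivatives of order at least one are bounded on compact subintervals. This solution exists on $[0,T]$ if the unknowns and gradients which enter the nonlinearity remain bounded.

For a vector-valued function $Z$, ellipticity gives
\begin{equation}\label{bochner}
\cP_p|Z|^2\le2Z\cdot\cP_pZ-c|DZ|^2 .
\end{equation}
Suppose that $p$ and $Z$ are bounded and that $|\cP_pZ|\le C|DZ|+\phi(t)$. Then $\cP_p|Z|^2\le C|Z|^2+2\phi|Z|$, and the maximum principle yields
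\begin{equation}\label{mp}
\sup_\bx|Z(t)|\le C\Big(\sup_\bx|Z(T)|+\int_t^T\phi\Big).
\end{equation}

Differentiating $L$ produces a first order term. For a family of $\R^n$-valued functions $y_i$, we therefore define
\[
\cP^\sharp_py_i=\cP_py_i-\tfrac12\big(\tr(\partial_\mu a(x^i)\,D_iy_i)\big)_{\mu=1,\dots,n}.
\]
The added term is bounded by $C|Dy_i|$, so \eqref{mp} also holds for $\cP_p^\sharp$. With $b=G(p)$ we have
\begin{equation}\label{comm}
\cP^\sharp_pD_iu_i=D_i(\cP_pu_i)+\sum_j(D_ib_j)^*D_ju_i .
\end{equation}

The link between the two kinds of derivatives is
\begin{equation}\label{proj}
D_jF_i=\delta_{ij}\,D_xF(x^i,m_\bx)+\frac1N\,D_mF(x^i,m_\bx)(x^j),
\end{equation}
see \cite[Section 6.2]{BFY} and \cite[Chapter 5]{CD}. Applied twice, it gives $LF_i=(\mathcal LF)_i+O(1/N)$ when the derivatives of $F$ of order two are bounded. Put $P_i=(D_xU)_i$. Equation \eqref{master} and its derivative in $x$ then give, uniformly in $(\bx,t)$,
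\begin{equation}\label{UP}
\begin{gathered}
\cP_PU_i=\hat f_i(P_i)+O(1/N),\qquad \cP_P^\sharp P_i=(D_xH)_i(P_i)+O(1/N),\\
D_jU_i=\delta_{ij}P_i+O(1/N),\qquad |D_jP_i|\le C(\delta_{ij}+1/N).
\end{gathered}
\end{equation}
The first relation is the quantitative form of the observation in \cite[Section 6.3]{BFY}.

\subsection{WEIGHTED NORMS}

For $\alpha\in\mathbb N^N$ let $D^\alpha=D_1^{\alpha_1}\cdots D_N^{\alpha_N}$ and $\supp\alpha=\{j:\alpha_j>0\}$. For a function $\varphi$ on $\R^{nN}$ and a set $S$ of players, define
\[
[\varphi]_{r,S}=\sum_{|\alpha|\le r,\ \supp\alpha\supset S}\ \sup_\bx|D^\alpha\varphi| .
\]
Only sets with $|S|\le r$ matter. For a family $\varphi=(\varphi_i)$ and $1/N\le\theta\le1$, define
\[
\|\varphi\|_{r,\theta}=\max_i\ \max_{S\not\ni i}\ \theta^{-|S|}\,[\varphi_i]_{r,S}.
\]
A prime means that the term $\alpha=0$ is left out. These norms decrease when $\theta$ increases. We omit $\theta$ when it is the same throughout a formula. Products of families are taken index by index, and we use the operations
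\[
(\cY u)_i=D_iu_i,\qquad \cT(\zeta,u)_i=\sum_{j\ne i}(\zeta_j\cdot D_j)u_i,\qquad \cX(\zeta,u)_i=\sum_{j\ne i}(D_i\zeta_j)^*D_ju_i .
\]

\begin{prop}\label{algebra}
With constants which depend on $r$ but not on $\theta$,
\begin{gather*}
\|\varphi\psi\|_r\le C\|\varphi\|_r\|\psi\|_r,\qquad \|\cY u\|_r\le\|u\|'_{r+1},\\
\|\cT(\zeta,u)\|_r\le C\|\zeta\|_r\|u\|'_{r+1},\qquad \|\cX(\zeta,u)\|_r\le C\theta\|\zeta\|_{r+1}\|u\|'_{r+1}.
\end{gather*}
If $\Phi(x,m,q)$ has the regularity required of $H$ in (A2) and $r\ge1$, then $\|\Phi(p)\|'_r\le C(1+\|p\|_r)$, where $C$ also depends on $\Phi$ and on a bound for $\|p\|_{r-1}$. The prime can be dropped if $\Phi$ is bounded for bounded $q$.
\end{prop}

\begin{proof}
The bound on $\cY$ is immediate. In Leibniz' formula, the supports of the two multi-indices cover $S$. Hence
\begin{equation}\label{leib}
[\varphi\psi]_{r,S}\le C\sum_{S=S'\sqcup S''}[\varphi]_{r,S'}[\psi]_{r,S''},
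\end{equation}
which gives the bound on products.

For $\cT$, normalize the two norms on the right to $1$, and fix $S=S'\sqcup S''$ with $i\notin S$. We have $[\zeta_j]_{r,S'}\le\theta^{|S'\setminus\{j\}|}$. The indices $j\notin S'$ contribute at most
\[
\theta^{|S'|}\sum_j[D_ju_i]_{r,S''}\le(r+1)\,\theta^{|S'|}[u_i]'_{r+1,S''}\le(r+1)\,\theta^{|S|}.
\]
Each of the at most $r$ indices $j\in S'$ contributes at most $\theta^{|S'|-1}[u_i]_{r+1,S''\cup\{j\}}\le\theta^{|S|}$. The proof for $\cX$ is the same, with
\[
[D_i\zeta_j]_{r,S'}\le[\zeta_j]_{r+1,(S'\setminus\{j\})\cup\{i\}}\le\theta\cdot\theta^{|S'\setminus\{j\}|}.
\]

Finally, iterating \eqref{proj} at fixed bounded $q$ gives $|D^\alpha D_q^\mu\Phi_i|\le CN^{-|\supp\alpha\setminus\{i\}|}$ for $|\alpha|+\mu\ge1$. There are at most $CN^\nu$ multi-indices of order at most $r$ whose support contains $S$ and exactly $\nu$ further players different from $i$. So the sum of these bounds over $\supp\alpha\supset S$ is at most $CN^{-|S|}\le C\theta^{|S|}$. The chain rule and the argument for \eqref{leib} give the last statement, since a derivative of $p_i$ of order $r$ can only occur linearly.
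\end{proof}

The matrix $A$ enters through the operation
\[
(\cQ u)_j=\sum_{i\ne j}A_{ji}D_ju_i .
\]
It is not small in these norms, but it becomes small after averaging, provided $\theta$ is chosen between $1/N$ and $1/d$.

\begin{prop}\label{Q}
Assume \eqref{A} with $d\le N$, and set
\begin{equation}\label{theta}
\theta=(Nd)^{-1/2},\qquad\tau=(d/N)^{1/2},\qquad\text{so that}\quad d\theta=\tau,\quad\tau\theta=1/N,\quad\theta\le\tau .
\end{equation}
Then, for families $u,w$ of functions and $\Gamma$ of matrices,
\begin{gather}
\|\cQ w\|_{r,\theta}\le C\|w\|'_{r+1,\theta},\qquad\|\cQ u\|_{r,\theta}\le C\tau\|u\|'_{r+1,1/N},\label{Q1}\\
\|\cT(\Gamma\cQ w,u)\|_{r,\theta}\le C\tau\,\|\Gamma\|_{r,\theta}\,\|w\|'_{r+1,\theta}\,\|u\|'_{r+1,1/N}.\label{Q2}
\end{gather}
\end{prop}

\begin{proof}
Normalize the norms on the right to $1$. For $j\notin S$,
\begin{equation}\label{Q3}
[(\cQ w)_j]_{r,S}\le\sum_{i\ne j}|A_{ji}|\,[w_i]_{r+1,(S\cup\{j\})\setminus\{i\}}\le\theta^{|S|}\Big(d\theta+\sum_{i\in S}|A_{ji}|\Big).
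\end{equation}
This proves the first bound in \eqref{Q1}. With $1/N$ in place of $\theta$, the same computation gives $[(\cQ u)_j]_{r,S}\le N^{-|S|}(d/N+|S|)\le C\tau\theta^{|S|}$, which is the second.

For \eqref{Q2} let $\zeta=\Gamma\cQ w$, and fix $S=S'\sqcup S''$ with $i\notin S$. For $j\ne i$ we have $[D_ju_i]_{r,S''}\le N^{-|S''\cup\{j\}|}$. By \eqref{leib} and \eqref{Q3}, the indices $j\notin S$ contribute at most
\[
C\theta^{|S'|}N^{-|S''|-1}\sum_j\Big(\tau+\sum_{l\in S'}|A_{jl}|\Big)\le C\theta^{|S|}\Big(\tau+\frac dN\Big).
\]
Here we used the bound on the column sums of $A$. An index $j\in S$ contributes at most $C\theta^{|S'\setminus\{j\}|}N^{-|S''\cup\{j\}|}$. This product has $|S|$ factors $\theta$ or $1/N$, and at least one of them is $1/N=\tau\theta$. It is therefore at most $C\tau\theta^{|S|}$.
\end{proof}

\subsection{LINEAR EQUATIONS}

\begin{prop}\label{linear}
Let $p$ be bounded together with its spatial derivatives, and let $b=G(p)$. Suppose that $\cP_p\varphi_i=\psi_i$ for all $i$, or that $\cP^\sharp_p\varphi_i=\psi_i$ for all $i$. Then, for $1/N\le\theta\le1$,
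\[
\|\varphi(t)\|_r\le C\|\varphi(T)\|_r+C\int_t^T\Big(\|\psi\|_r+\|\varphi\|'_r+\sum_{\mu=1}^r\|b\|_\mu\|\varphi\|'_{r+1-\mu}\Big)dt' .
\]
The same holds with primes on all the norms of $\varphi$ and $\psi$.
\end{prop}

\begin{proof}
Let $Z=D^\alpha\varphi_i$ with $|\alpha|\le r$. The difference $\cP_pZ-D^\alpha\psi_i$ has three kinds of terms.

The terms of order $|\alpha|+1$ in $\varphi_i$ contain a first derivative of $a$, and their sum is bounded by $C|DZ|$. The terms with higher derivatives of $a$ are bounded by $C|D^{\alpha'}\varphi_i|$, where $|\alpha'|\le|\alpha|$ and $\supp\alpha'=\supp\alpha$. The remaining terms are bounded multiples of $\sum_jD^\gamma b_j\cdot D^{\alpha-\gamma}D_j\varphi_i$ with $\gamma\ne0$.

Apply \eqref{mp} to $Z$, and sum over the $\alpha$ whose support contains $S$. The terms of the second kind give $C\theta^{|S|}\|\varphi\|'_r$. The terms of the third kind with $|\gamma|=\mu$ give $C\theta^{|S|}\|b\|_\mu\|\varphi\|'_{r+1-\mu}$. This follows from the computation made for $\cT$ when $j\ne i$, and from that made for products when $j=i$.
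\end{proof}

We write $\varphi=O_\theta(\eta)$ when $\sup_t\|\varphi(t)\|_{r,\theta}\le C_r\eta$ for every $r$.

\section{APPROXIMATE SOLUTIONS}

\subsection{THE LEADING TERM}

Assumption (A3) provides only a few derivatives of $U$. We first replace $U_i$ and $P_i$ by families with bounded derivatives of all orders.

We shall use the following identity twice. Suppose that $\cP_pu_i=\hat f_i(p_i)+R_i$, and let $b=G(p)$. Since $\hat f_i(p_i)=H_i(p_i)-p_i\cdot b_i$, formula \eqref{comm} gives
\begin{equation}\label{own}
\cP_p^\sharp(\cY u)_i=(D_xH)_i(p_i)+\frac1ND_mH(x^i,m_\bx,p_i)(x^i)+(D_ib_i)^*\big((\cY u)_i-p_i\big)+\cX(b,u)_i+D_iR_i .
\end{equation}

\begin{prop}\label{lead}
Assume (A1)--(A3). For $N$ large there are families $y$ and $u^0$ on $[0,T]$ such that
\[
\cP_yu_i^0=\hat f_i(y_i),\qquad u_i^0(T)=h_i,
\]
and $y=O_{1/N}(1)$, $\ \sup_t\|u^0\|'_{r,1/N}\le C_r$ for all $r$, $\ \cY u^0-y=O_{1/N}(1/N)$.
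\end{prop}

\begin{proof}
Let $y$ be the maximal solution of
\begin{equation}\label{pont}
\cP^\sharp_yy_i=(D_xH)_i(y_i),\qquad y_i(T)=(D_xh)_i .
\end{equation}
The difference $e=y-P$ vanishes at $T$. By \eqref{UP},
\begin{equation}\label{diff}
\cP_y^\sharp e_i=(D_xH)_i(y_i)-(D_xH)_i(P_i)+\sum_j\big(G_j(y_j)-G_j(P_j)\big)\cdot D_jP_i+O(1/N).
\end{equation}
As long as $\max_j|e_j|\le1$, the right side is bounded by $C(\max_j|e_j|+1/N)$. By \eqref{mp} and Gronwall's lemma, for $N$ large we have $|e_i|\le C/N$ on the whole interval of existence.

Fix $t_1$ in this interval, and put $\Lambda=1+N\max_i\sup_{\bx,\,t\ge t_1}|De_i|$. Then $|D_jy_i|\le C(\delta_{ij}+\Lambda/N)$, so the drift $G(y)$ is $C\Lambda$-Lipschitz on $\R^{nN}$. Let $\mathsf S_{t,t'}$ be the transition operators of the diffusion associated with $\cP_y$. The derivative of its flow in a unit direction has second moment at most $e^{C\Lambda(t'-t)}$. The Bismut--Elworthy--Li formula \cite{EL}, applied to the individual noises, therefore gives
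\[
|D\,\mathsf S_{t,t'}\varphi|\le C(t'-t)^{-1/2}\sup|\varphi|\qquad\text{for }t\ge t_1,\quad 0<t'-t\le1/\Lambda,
\]
with $C$ independent of $N$. By \eqref{diff}, $|\cP_ye_i|\le C\Lambda/N$. We apply Duhamel's formula between $t$ and $\min(T,t+1/\Lambda)$, recalling that $e(T)=0$. It gives $|De_i(t)|\le C\sqrt\Lambda/N$. Thus $\Lambda\le1+C\sqrt\Lambda$, and $\Lambda\le C$. It follows that $y$ exists on $[0,T]$ and that $\|y\|_{1,1/N}\le C$.

We now take $\theta=1/N$. If $r\ge2$ and $\|y\|_{r-1}$ is bounded, Propositions \ref{algebra} and \ref{linear} give $\|y(t)\|_r\le C+C\int_t^T\|y\|_r$. By induction, $y=O_{1/N}(1)$.

Define $u^0$ by the linear equation in the statement. Its bounds follow from the primed form of Proposition \ref{linear}. Subtracting \eqref{pont} from \eqref{own}, and using the bound on $\cX$, we find
\[
\cP_y^\sharp(\cY u^0-y)=(\cY G(y))^*(\cY u^0-y)+O_{1/N}(1/N).
\]
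The final value is $O_{1/N}(1/N)$ by \eqref{proj}. Proposition \ref{linear} and Gronwall's lemma conclude the proof.
\end{proof}

\subsection{THE CORRECTIONS}

For a family $u$ of candidate individual costs, we define the momenta and the residual by
\[
p(u)=\cY u+\cQ u,\qquad \cR(u)=\cP_{p(u)}u-\hat f(p(u)).
\]
Thus $p(u)_j=\sum_iA_{ji}D_ju_i$.

\begin{prop}\label{approx}
Assume (A1)--(A3), \eqref{A} and $d\le N^{1-\varepsilon}$. For every $M\ge1$ and $N\ge N_0(M,\varepsilon)$, there is a family $u$ with $u_i(T)=h_i$ and
\begin{equation}\label{res}
|\cR(u)_i|+|D\cR(u)_i|\le N^{-M}.
\end{equation}
Moreover, with $\bar p=p(u)$ and a constant $C$ independent of $M$ and $\varepsilon$,
\begin{equation}\label{point}
\begin{gathered}
|\bar p_j|\le C,\qquad|D_s\bar p_j|+|D_su_j|\le C\Big(\delta_{sj}+\frac1N\Big),\\
|D_sD_ju_i|\le\frac CN\quad(j\ne i),\qquad|D_sD_ju_i|\le\frac C{Nd}\quad(i,j,s\text{ distinct}).
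\end{gathered}
\end{equation}
\end{prop}

\begin{proof}
Take $\theta$ and $\tau$ from \eqref{theta}, and put $b=G(y)$, $\Gamma=D_qG(y)$. By Proposition \ref{lead} and \eqref{Q1}, we have $\cQ u^0=O_\theta(\tau)$ and $p(u^0)=y+O_\theta(\tau)$. Comparing with the equation of $u^0$, we get $\cR(u^0)=O_\theta(\tau)$.

Suppose now that $u=u^0+O_\theta(\tau)$ and $R=\cR(u)=O_\theta(\eta)$, with $\eta\le\tau$. We construct $w=O_\theta(\eta)$ such that $w(T)=0$ and $\cR(u+w)=O_\theta(\tau\eta)$.

Write $\cR(u)=-\partial_tu-Lu-\mathcal N(u)$. With $p=p(u)$,
\[
\mathcal N(u)=\cT(G(p),u)+H(p)-G(p)\cdot\cQ u .
\]
The derivative of $\mathcal N$ in a direction $w$ is
\[
\cT(G(p),w)+G(p)\cdot\cY w+\cT\big(D_qG(p)(\cY w+\cQ w),u\big)-\big(D_qG(p)\,p(w)\big)\cdot\cQ u .
\]
Let $w=O_\theta(\eta)$. The last term is $O_\theta(\tau\eta)$, because $\cQ u=O_\theta(\tau)$. In the other terms, Proposition \ref{algebra} allows us to replace $(p,u)$ by $(y,u^0)$ with an error $O_\theta(\tau\eta)$. After this, the term containing $\cQ w$ is $O_\theta(\tau\eta)$ by \eqref{Q2}. The same holds at every point of the segment from $u$ to $u+w$, and so
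\begin{equation}\label{newton}
\cR(u+w)=R+\cP_yw-\cT(\Gamma\cY w,u^0)+O_\theta(\tau\eta).
\end{equation}

To avoid a loss of derivatives, we solve for $\cY w$ as a separate unknown $z$. Let $z$ and then $w$ solve the linear systems
\begin{align*}
\cP_y^\sharp z&=(\cY b)^*z+\cT(\Gamma z,\cY u^0)-\cY R,& z(T)&=0,\\
\cP_yw&=\cT(\Gamma z,u^0)-R,& w(T)&=0 .
\end{align*}
The right side of the first system has $r$-th norm at most $C\|z\|_r+C\eta$. By Proposition \ref{linear} and Gronwall's lemma, $z=O_\theta(\eta)$, and then $w=O_\theta(\eta)$. By \eqref{comm},
\[
\cP_y^\sharp(\cY w-z)=(\cY b)^*(\cY w-z)+\cX(b,w)+\cX(\Gamma z,u^0).
\]
Both $\cX$ terms are $O_\theta(\theta\eta)$, and $\theta\le\tau$. Hence $\cY w-z=O_\theta(\tau\eta)$, and \eqref{newton} gives $\cR(u+w)=O_\theta(\tau\eta)$, as required.

After $\mu$ steps we have $u=u^0+w^1+\dots+w^\mu$, with $w^\nu=O_\theta(\tau^\nu)$ and $\cR(u)=O_\theta(\tau^{\mu+1})$. Since $\tau\le N^{-\varepsilon/2}$, we obtain \eqref{res} for $\mu\ge2M/\varepsilon$ and $N$ large. The first correction does not depend on $\mu$, and the sum of the others is $O_\theta(\tau^2)$. So for $N$ large,
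\[
\|u-u^0\|_{2,\theta}+\|\bar p-y\|_{1,\theta}\le C\tau
\]
with $C$ independent of $M$ and $\varepsilon$. Since $\tau\theta=1/N$ and $\tau\theta^2\le1/(Nd)$, this and Proposition \ref{lead} give \eqref{point}.
\end{proof}

\section{CONVERGENCE OF THE NASH SYSTEM}

We now prove Theorem \ref{main}. Let $u$, $\bar p$ and $R=\cR(u)$ be given by Proposition \ref{approx}, with $M$ to be chosen. The constants $C$ in this section do not depend on $M$, $K$ or $\varepsilon$.

\subsection{STABILITY}

Let $V$ be the maximal solution of \eqref{nash}, and $p_j=D_jV_j$. Put
\[
W_i=V_i-\sum_lA_{il}u_l,\qquad z_i=D_iW_i=p_i-\bar p_i,\qquad\bar z=\frac1N\sum_j|z_j|,
\]
and
\[
\zeta_j=G_j(p_j)-G_j(\bar p_j),\qquad \Phi_j=H_j(p_j)-H_j(\bar p_j)-z_j\cdot G_j(p_j).
\]
Then $\hat f_j(p_j)-\hat f_j(\bar p_j)=\Phi_j-\zeta_j\cdot\bar p_j$. Subtracting the equations, we obtain $W_i(T)=0$ and
\begin{equation}\label{W}
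\cP_pW_i=\sum_jE_{ij}\cdot\zeta_j+\sum_lA_{il}(\Phi_l-R_l),\qquad E_{ij}=\sum_{l\ne j}(A_{il}-A_{ij}A_{jl})D_ju_l .
\end{equation}
The term $l=j$, which would be of order one, is absent from $E_{ij}$ because $A_{jj}=1$. By \eqref{A}, the coefficients $A_{il}-A_{ij}A_{jl}$ are bounded by $2$, and the sum over $l$ of their absolute values is at most $2d_i$. So \eqref{point} gives
\[
|E_{ij}|+|D_jE_{ij}|\le C\frac{d_i}N,\qquad|D_sE_{ij}|\le\frac CN\quad(s\ne j).
\]
As long as $\max_j|z_j|\le1$, we also have $|\zeta_j|\le C|z_j|$ and
\begin{gather*}
|D_s\zeta_j|\le C|D_sz_j|+C\Big(\delta_{sj}+\frac1N\Big)|z_j|,\qquad |D_s\Phi_j|\le C|z_j|\big(|D_sz_j|+|z_j|\big),\\
|D_s(G_j(p_j))|\le C\Big(\delta_{sj}+\frac1N+|D_sz_j|\Big).
\end{gather*}
Differentiating \eqref{W} in $x^s$, we find
\begin{equation}\label{DW}
|\cP_pD_sW_i|\le C\Big(|D_s^2W_i|+|D_sW_i|+\frac{|DW_i|}{\sqrt N}+\bar z+\frac{d_i}N|z_s|+\frac{d_i}N\sum_j|D_sz_j|+\varrho_{si}\Big),
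\end{equation}
where
\[
\varrho_{si}=\sum_j\big(|D_sz_j|\,|D_jW_i|+|z_j|\,|D_sz_j|+|z_j|^2\big)+N^{1-M}.
\]

We choose weights adapted to the numbers $d_i$:
\[
\Theta=1+\frac1{N^2}\sum_jd_j^2,\qquad\omega_i=\Big(1+\frac{d_i^2}{N\Theta}\Big)^{-1},\qquad\pi_{si}=\omega_i\Big(\delta_{si}+\frac1N\Big).
\]
For $N$ large, $\Theta\le1+K\log N\le N$. Therefore
\begin{equation}\label{weights}
\omega_i\le1,\qquad\omega_id_i^2\le N\Theta,\qquad\sum_j\frac1{\omega_j}\le2N,\qquad\frac1{\omega_j}\le\frac{2N}\Theta,\qquad\sum_s\pi_{si}=2\omega_i .
\end{equation}
Define the functions of $(\bx,t)$
\[
\cE=\sum_{s,i}\pi_{si}|D_sW_i|^2,\qquad\cD=\sum_{s,i}\pi_{si}|DD_sW_i|^2 .
\]
Note that $\sum_j\omega_j|z_j|^2\le\cE$ and $\sum_{s,j}\omega_j|D_sz_j|^2\le\cD$. We work on a time interval ending at $T$ on which $\cE\le N^{-8}$. Since $\pi_{si}\ge1/(2N^2)$, on this interval $|z_j|\le1/N$.

We square each term on the right of \eqref{DW} and sum with the weights $\pi_{si}$. The first three terms give at most $\cD$, $\cE$ and $2\cE$. By the Cauchy--Schwarz inequality, $\bar z^2\le2\cE/N$, so the fourth gives at most $4\cE$. The fifth gives at most
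\[
\cE+\frac\Theta N\sum_s|z_s|^2\le3\cE .
\]
The sixth term determines the growth rate. By \eqref{weights},
\[
\sum_{s,i}\pi_{si}\frac{d_i^2}{N^2}\Big(\sum_j|D_sz_j|\Big)^2\le\sum_{s,i}\Big(\delta_{si}+\frac1N\Big)\frac\Theta N\cdot2N\sum_j\omega_j|D_sz_j|^2\le4\Theta\cD .
\]
For the last term, the lower bound on $\pi_{si}$ gives $\varrho_{si}\le CN^3(\sqrt{\cE\cD}+\cE)+N^{1-M}$. As $\sum_{s,i}\pi_{si}\le2N$ and $\cE\le N^{-8}$, it contributes at most $C(\cD+\cE+N^{4-2M})$.

We insert these bounds in \eqref{bochner}:
\[
\cP_p\cE\le-c\,\cD+C\sqrt\cE\,\big(\sqrt{\Theta\cD}+\sqrt\cE+N^{2-M}\big)\le C_*\Theta\,\cE+N^{4-2M}.
\]
The constant $C_*$ does not depend on $M$. By the maximum principle,
\[
\cE\le Te^{C_*T\Theta}N^{4-2M}\le Te^{C_*T}N^{C_*TK+4-2M}.
\]
Choose $M$ with $2M\ge C_*TK+13$. For $N$ large the right side is at most $N^{-8}/2$. Since $\sup_\bx\cE$ is continuous in time and vanishes at $T$, the bound $\cE\le N^{-8}$ holds on the whole interval of existence. So $DV$ stays bounded, the solution exists on $[0,T]$, and
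\begin{equation}\label{close}
|p_j-\bar p_j|\le1/N .
\end{equation}
Uniqueness is among the facts recalled in Section \ref{prelim}.

\subsection{THE RATE}

By \eqref{point}, we have $|(\cY u)_i-\bar p_i|=|(\cQ u)_i|\le Cd_i/N$ and $|\cX(G(\bar p),u)_i|\le C/N$. Identity \eqref{own} becomes
\[
\cP^\sharp_{\bar p}(\cY u)_i=(D_xH)_i(\bar p_i)+O(d_i/N).
\]
Let $\epsilon_i(t)=\sup_\bx|(\cY u)_i-P_i|$, and let $\bar\epsilon$ be the mean of the $\epsilon_i$. Then $\epsilon_i(T)\le C/N$ and $|\bar p_j-P_j|\le\epsilon_j+Cd_j/N$. We subtract the equation of $P_i$, as in \eqref{diff}, and apply \eqref{mp}:
\[
\epsilon_i(t)\le C\,\frac{d_i+\bar d}N+C\int_t^T(\epsilon_i+\bar\epsilon)\,dt' .
\]
Gronwall's lemma, applied first to the mean and then to each index, gives $\epsilon_i\le C(d_i+\bar d)/N$. With \eqref{close}, this proves \eqref{ratep}.

Finally, \eqref{cost} and \eqref{UP} give
\[
\cP_p(J_i-U_i)=H_i(p_i)-H_i(P_i)-(p_i-P_i)\cdot G_i(p_i)+O\Big(\frac1N\sum_j|p_j-P_j|+\frac1N\Big).
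\]
The first three terms add up to $O(|p_i-P_i|^2)$, and $J_i-U_i$ vanishes at $T$. So \eqref{rateJ} follows from \eqref{ratep} and the maximum principle. Theorem \ref{main} is proved. \qed

\begin{rem}
In \cite[Section 6]{BFY}, player $i$ sees the measure $m^i_\bx=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}$. If the data and $U$ are periodic, Theorem \ref{main} also holds with this convention. Indeed, define $F_i=F(x^i,m^i_\bx)$ throughout. The derivative bounds used in Proposition \ref{algebra} are unchanged, and the term in $D_mH$ disappears from \eqref{own}. The relations \eqref{UP} remain true, because on the torus $m^i_\bx$ and $m^j_\bx$ are at $1$-Wasserstein distance $O(1/N)$. Nothing else in the proof depends on the convention.
\end{rem}

\section{A GAME WITH LARGE COALITIONS}

We prove Theorem \ref{sharp}. We first solve explicitly a game with five types of players, and then realize it inside a game with identical players. In this section $\sigma=I$, $T=2$, and the letter $a$ denotes a type.

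\subsection{THE MODEL}

For $q=(q_1,q_2)$ consider
\[
H^1(q)=1-\sqrt{1+|q|^2},\qquad H^0(q)=-\frac{q_1^2}{2(1+q_2)}-\frac{q_2^2}2 .
\]
These two functions agree to second order at $0$. Let $\chi$ be a smooth cutoff, equal to $1$ for $|q|\le2$ and to $0$ for $|q|\ge3$. We fix $\rho>0$ so small that
\[
\tilde H(q)=H^1(q)+\chi(q/\rho)\big(H^0(q)-H^1(q)\big)
\]
is smooth and strictly concave. This is possible because the added term has Hessian $O(\rho)$. The function $\tilde H$ is Lipschitz. It is the Hamiltonian for the drift $v$, with $|v|\le1$, and the cost $\tilde f(v)=\sup_q(\tilde H(q)-q\cdot v)$. The optimal control is $D\tilde H(q)$. For $|q|\le2\rho$, with $\alpha=-q_1/(1+q_2)$,
\begin{equation}\label{H0}
D\tilde H(q)=\Big(\alpha,\frac{\alpha^2}2-q_2\Big),\qquad\tilde H(q)-q\cdot D\tilde H(q)=\frac{\alpha^2}2+\frac{q_2^2}2 .
\end{equation}
So the second coordinate of the state records the effort spent on the first.

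There are four active types $a\in\mathbb Z/4\mathbb Z$ and one passive type $*$. Each type has $N/5$ players, with states $(x_1,x_2)\in\R^2$. Each coalition consists of $k$ players of one type. Unless stated otherwise, $a$ ranges over the active types. Let $X_a$ and $Z_a$ be the means of $x_1$ and $x_2$ over the players of type $a$, and put
\[
Y=\sum_a(-1)^aX_a .
\]
Choose a smooth $\vartheta:[0,2]\to[1,3]$ with $\vartheta=1$ on $[0,1]$ and $\int_0^2\vartheta=3$. A player of type $a$ has running cost $\tilde f(v)+F_a$ and final cost $h_a$, where
\begin{gather*}
F_a=-(-1)^a\vartheta'(t)X_{a+1},\qquad h_a=\phi_a(Y)+(-1)^a\vartheta(2)X_{a+1}-Z_a,\\
\phi_a(Y)=\sum_\mu B_\mu\cos\Big(\lambda_\mu Y-\frac{a\pi}2\Big).
\end{gather*}
The positive numbers $B_\mu$ and $\lambda_\mu$ will be chosen so that $\sum_\mu B_\mu\lambda_\mu^r<\infty$ for all $r\ge0$. A passive player has running cost $\tilde f(v)$ and final cost $\sum_aZ_a$.

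\subsection{SOLUTION}

Put $\kappa=5k/N$, which we suppose at most $1/2$, and
\[
\gamma=\frac\kappa{1-\kappa},\qquad\nu=\frac{10}N .
\]
We seek individual costs which depend only on the type:
\begin{equation}\label{ansatz}
\begin{aligned}
J_a&=\varphi_a(Y,t)+(-1)^a\vartheta(t)X_{a+1}-Z_a-(2-t)\Big(\kappa-\frac{\kappa^2}2\Big),\qquad\varphi_{a+2}=-\varphi_a,\\
J_*&=\sum_aZ_a+\psi(Y,t).
\end{aligned}
\end{equation}
A passive player then has $p_j=0$ and control $0$. A player $j$ of type $a$ has
\[
p_j=kD_jJ_a=\big((-1)^a\kappa\,\partial_Y\varphi_a,\,-\kappa\big).
\]
Suppose that $|p_j|\le2\rho$, which we check below. By \eqref{H0}, the control of this player is $(\alpha_a,\alpha_a^2/2+\kappa)$, with $\alpha_a=-(-1)^a\gamma\,\partial_Y\varphi_a$. Its cost is $(\alpha_a^2+\kappa^2)/2$.

The drift of $Y$ is $\sum_a(-1)^a\alpha_a=-\gamma\sum_a\partial_Y\varphi_a=0$. The common noise does not move $Y$, and $L$ acts on functions of $Y$ as $\nu\partial_Y^2$. Hence
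\[
\sum_jG_j(p_j)\cdot D_jJ_a=(-1)^a\vartheta\,\alpha_{a+1}-\frac{\alpha_a^2}2-\kappa=\gamma\vartheta\,\partial_Y\varphi_{a+1}-\frac{\alpha_a^2}2-\kappa .
\]
When we insert this in \eqref{cost}, the terms $\alpha_a^2/2$ cancel. What remains is linear in $\varphi$:
\begin{align}
-\partial_t\varphi_a&=\nu\,\partial_Y^2\varphi_a+\gamma\vartheta(t)\,\partial_Y\varphi_{a+1},&\varphi_a(\cdot,2)&=\phi_a,\label{phi}\\
-\partial_t\psi&=\nu\,\partial_Y^2\psi+\sum_a\Big(\frac{\alpha_a^2}2+\kappa\Big),&\psi(\cdot,2)&=0.\label{psi}
\end{align}
Equation \eqref{phi} is solved by
\begin{equation}\label{modes}
\varphi_a=\sum_\mu B_\mu\exp\Big(\int_t^2\big(\gamma\vartheta\lambda_\mu-\nu\lambda_\mu^2\big)dt'\Big)\cos\Big(\lambda_\mu Y-\frac{a\pi}2\Big),
\end{equation}
and this satisfies $\varphi_{a+2}=-\varphi_a$.

We now use the sequence $(N_\ell,k_\ell)$, with its parameters $\kappa_\ell,\gamma_\ell,\nu_\ell$. Discard the finitely many terms with $\kappa_\ell>1/2$, and set
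\[
\lambda_\ell=\frac{\gamma_\ell}{\nu_\ell}\in\Big[\frac{k_\ell}2,k_\ell\Big],\qquad g_\ell=\gamma_\ell\lambda_\ell\ge\frac52\,\frac{k_\ell^2}{N_\ell},\qquad B_\ell=\frac\rho{g_\ell}\,e^{-g_\ell}.
\]
Since $\gamma_\ell\to0$ and $\lambda_\ell\to\infty$, we may pass to a subsequence along which $N_\ell$ increases strictly, $\lambda_{\ell+1}\ge3\lambda_\ell$ and $\gamma_{\ell+1}\lambda_\ell\le1$. The sums over $\mu$ run over this subsequence. As $g_\ell/\log N_\ell\to\infty$ and $\lambda_\ell\le N_\ell$, we have $\sum_\mu B_\mu\lambda_\mu^r<\infty$ for every $r$. This is the only place where the lower bound on $k_\ell^2/(N_\ell\log N_\ell)$ is needed in full.

Consider \eqref{modes} in the game of index $\ell$. For $\mu<\ell$, the exponent is at most $3\gamma_\ell\lambda_\mu\le3$. For $\mu>\ell$ it is nonpositive, because $\nu_\ell\lambda_\mu\ge3\gamma_\ell$. Together, these modes contribute $O(\gamma_\ell)$ to $\alpha_a$. For $\mu=\ell$, the exponent is $g_\ell\int_t^2(\vartheta-1)$. It is at most $g_\ell$, with equality for $t\le1$. Therefore $|\alpha_a|\le\rho+O(\gamma_\ell)$ at all times, and $|p_j|\le|\alpha_a|+\kappa_\ell\le2\rho$ for large $\ell$, as we supposed. Moreover,
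\[
\alpha_a=(-1)^a\rho\sin\Big(\lambda_\ell Y-\frac{a\pi}2\Big)+O(\gamma_\ell),\qquad\sum_a\alpha_a^2=2\rho^2+O(\gamma_\ell)\qquad(0\le t\le1).
\]
By \eqref{psi}, it follows that $\psi(Y,0)\ge\rho^2-O(\gamma_\ell)$. We have proved the following.

\begin{prop}\label{typed}
For large $\ell$ in the subsequence, the functions $k_\ell J_a$ and $k_\ell J_*$ given by \eqref{ansatz} form the unique solution of the Nash system with five types. At time $0$, and at every state,
\[
\max_a|\alpha_a|\ge\frac\rho2,\qquad J_*-\sum_aZ_a\ge\frac{\rho^2}2 .
\]
\end{prop}

\subsection{RETURN TO IDENTICAL PLAYERS}

We add an uncontrolled coordinate $x_3\in\R^2$, so that $x=(x_1,x_2,x_3)\in\R^4$ and $g=(v,0)$. The type will be encoded by the direction of $x_3$ when $|x_3|$ is large.

Choose five distinct unit vectors $e_a\in\R^2$, one for each type including $*$. For each of these types choose a smooth $\chi_a:\R^2\times\R\to[0,1]$ which is homogeneous of degree $0$ outside the unit ball. There, we require it to equal $1$ in a conical neighbourhood of the ray through $(e_a,0)$, and $0$ in conical neighbourhoods of the other four rays. The function $\Lambda_a(x_3,s)=s\,\chi_a(x_3,s)$ has bounded derivatives of all orders $r\ge1$. Define
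\[
X_a(m)=5\int\Lambda_a(x_3,x_1)\,m(dx),\qquad Z_a(m)=5\int\Lambda_a(x_3,x_2)\,m(dx),
\]
and $Y=\sum_a(-1)^aX_a$. We take $f=\tilde f(v)+F$, with
\begin{align*}
F(x,m,t)&=-\vartheta'(t)\sum_a(-1)^a\Lambda_a(x_3,X_{a+1}),\\
h(x,m)&=\sum_a\Big(\chi_a(x_3,0)\phi_a(Y)+(-1)^a\vartheta(2)\Lambda_a(x_3,X_{a+1})-\Lambda_a(x_3,Z_a)+\Lambda_*(x_3,Z_a)\Big).
\end{align*}
Both $F$ and $h$ have the form $\Psi(x_3,\int\Xi\,dm)$, where $\Psi$ and $\Xi$ have bounded derivatives of all orders $r\ge1$. So (A1) and (A2) hold, with $H=\tilde H(q_1,q_2)+F$.

Let $x(\cdot)$ be the uncontrolled state started from $x$ at time $t$. Let $m(\cdot)$ be the law, conditional on the common noise, of the uncontrolled state started from $m$. Put
\[
U(x,m,t)=\mathbb E\Big[\int_t^2F\big(x(t'),m(t'),t'\big)\,dt'+h\big(x(2),m(2)\big)\Big].
\]
The measure $m(t')$ is a translate of a Gaussian convolution of $m$. Hence $U$ is an average of functions of the same form as $F$ and $h$, with uniformly bounded derivatives. By It\^o's formula and the Markov property, $-\partial_tU-\mathcal LU=F$. Furthermore, $U$ does not depend on $(x_1,x_2)$, and $\tilde H(0)=0$, $D\tilde H(0)=0$. Thus $U$ solves \eqref{master}, (A3) holds, and the mean field feedback is zero.

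Since $\tilde H$ is Lipschitz, the nonlinearity in \eqref{nash} grows at most linearly in $DV$. For each fixed $N$, Duhamel's formula then keeps $DV$ bounded, and the system has a unique solution on $[0,2]$.

Fix a large $\ell$ in the subsequence, and assign a type to each coalition, with $N_\ell/5$ players of each type. Translate the coordinate $x_3$ of every player of type $a$ by $\mathsf Re_a$, passive players included, and let $\mathsf R\to\infty$. On each compact set, the translated data eventually coincide with those of the game with five types. The translates of $V_i$ and $J_i$ have spatial derivatives bounded uniformly in $\mathsf R$. The equations bound their time derivatives locally uniformly. A subsequence therefore converges locally uniformly, with its spatial derivatives, to a solution of the game with five types. By uniqueness, the limit is \eqref{ansatz}.

For a passive player $i$, the translates of $U_i$ converge to $\sum_aZ_a$. This follows from dominated convergence, since $|\Lambda_a(x_3,s)|\le|s|$ and the uncontrolled coordinate $x_2$ is a martingale. Suprema over $\bx$ are unchanged by translation, so Proposition \ref{typed} gives both inequalities of Theorem \ref{sharp}, with $c_0=\rho^2/2$. \qed

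\end{document}
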